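\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Exp}{\mathbb E}
\newcommand{\e}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\pr}{\mathfrak p}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rep}{rep}

\title{Minimax estimation of entropy for\\ Gibbs marked point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gibbs point process in $\R^d$, with marks in a compact manifold of dimension $p$, is observed once in a cube of volume $n$. Its interaction is unknown. It has finite range and H\"older smoothness $s$, and may involve any number of points. We prove that the minimax error for estimating the entropy per unit volume of the observed configuration is $\exp\{-(\sqrt8+o(1))\psi_n\}$, where $\psi_n^2=s\log n\log\log n/(d+p)$. No mixing or uniqueness condition is needed. For the best estimator based on data compression the constant $\sqrt8$ becomes $2$. If the conditional intensity may vanish, both constants become $\sqrt2$.
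\end{abstract}

\section{Introduction}

The differential entropy of a probability density $f$ on a measure space $(M,\nu)$ is $\e_f=-\int f\log f\,d\nu$. For a stationary marked point process (MPP) $\Psi$ with law $P$, observed in a cube $W$ of volume $n$, the corresponding quantities are
\begin{equation}\label{eq:def}
\e_W=-\frac1n\log\frac{dP_W}{d\pi_W}(\Psi_W),\qquad \e(P)=\lim_{n\to\infty}\Exp[\e_W].
\end{equation}
Here $\pi$ is the law of the Poisson process of unit intensity with uniform marks, and the index $W$ denotes restriction. We call $\e_W$ the \emph{sample entropy}; $\e(P)$ is the \emph{specific entropy}. For a Poisson process of unit intensity whose marks are independent with density $f$ one has $\e(P)=\e_f$.

Alonso-Ruiz and Spodarev \cite{AS17} constructed a consistent kernel estimator of $\e_f$ for Poisson processes with independent marks in a compact manifold, and proved a central limit theorem for a modification of it. Their aim was to measure disorder in fibre materials. In \cite{AS16} they note that the Poisson hypothesis is too strong for this application and leave interacting models open. Once fibres interact, their relative positions and directions can be ordered although the mark distribution is uniform. This order is measured by \eqref{eq:def}. We ask how accurately it can be estimated from one specimen when no model for the interaction is available.

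Theorem~\ref{thm:main} answers this question for locally stable Gibbs MPPs of finite range and H\"older smoothness $s>0$. Let $p$ be the dimension of the mark space and
\begin{equation}\label{eq:psi}
\psi_n=\Big(\frac{s}{d+p}\,\log n\,\log\log n\Big)^{1/2}.
\end{equation}
The minimax error for $\e_W$ is $\exp\{-(c+o(1))\psi_n\}$, with the following values of $c$.
\begin{center}
\begin{tabular}{l|c|c}
 & all estimators & code lengths\\ \hline
logarithm of the conditional intensity is smooth & $\sqrt8$ & $2$\\
conditional intensity is smooth and may vanish & $\sqrt2$ & $\sqrt2$
\end{tabular}
\end{center}
These rates hold at every activity and temperature, including phase transitions. The same estimators achieve them for $\e(P)$ at low activity and, for any given interaction, whenever the specific heat is finite (Corollary~\ref{cor:main}). The length of a compressed configuration is used as a measure of entropy in physics \cite{AKB19,MCL19}. By the first row, no code length is optimal: the best possible error is, up to the $o(1)$ term, that of the best code raised to the power $\sqrt2$.

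For independent observations in a fixed dimension, minimax rates go back to Birg\'e and Massart \cite{BM95} and Kerkyacharian and Picard \cite{KP96} when the density is bounded below. Vanishing densities were treated by Han, Jiao, Weissman and Wu \cite{HJWW20}. For dependent data there are consistent entropy estimators for lattice fields on finite alphabets \cite{KASW98}, and minimax results for Markov chains with controlled relaxation time \cite{HJL18}. For Gibbs point processes, parametric maximum likelihood is consistent without a uniqueness assumption \cite{DL17}. Minimax regression on a Poisson covariate is studied in \cite{CKM17}. We know of no earlier minimax rate for the entropy of an interacting spatial point process.

The rate \eqref{eq:psi} is caused by rare crowded places. A group of $k$ neighbouring points has frequency about $1/k!$ and lives in dimension about $(d+p)k$, and the hardest groups have $k\asymp(\log n/\log\log n)^{1/2}$. Our estimator rounds each point with a precision that depends on the crowding around it. It compresses the rounded configuration, and recovers the information lost in rounding from near coincidences of two or three local configurations. Given the rounded configuration, the exact positions interact weakly at any temperature. This observation was used for lattice spins by van Enter, K\"ulske and Opoku \cite{EKO11}. We also use coincidence counting \cite{Ma81}, third order bias correction \cite{KP96}, codes built from finite nets \cite{BC91}, and moment matching for lower bounds \cite{LNS99,WY16}.

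Section~\ref{sec:prelim} describes the model and Section~\ref{sec:main} states the results. The optimal estimator is treated in Section~\ref{sec:est}, compression in Section~\ref{sec:code}, and the lower bounds in Section~\ref{sec:low}.

\section{Preliminaries}\label{sec:prelim}

Distances in Euclidean spaces refer to the maximum norm. The window is $W=[0,L)^d$ with $L$ an integer, and $n=L^d$. A site $z\in\Z^d$ is identified with the cube $z+[0,1)^d$, and $Q(z,j)$ is the union of the cubes $z'$ with $|z'-z|\le j$. The symbol $<$ between sites is the lexicographic order. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on numbers of points, and they are uniform over the classes defined below unless stated otherwise.

\subsection{Gibbs marked point processes}

Let $M$ be a compact smooth Riemannian manifold without boundary, of dimension $p$, with volume measure $\nu$ normalized to have mass one. The unmarked case, where $M$ is a point and $p=0$, is allowed. Put $D=d+p$. Marked points are written $x=(y,\xi)\in\R^d\times M$, and $\pi$ is the Poisson law with intensity $dy\,\nu(d\xi)$. The restriction of a configuration $\omega$ to $\Lambda\times M$ is $\omega_\Lambda$, and $|\omega|$ is its number of points. See \cite{MW04} for background.

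A \emph{conditional intensity} is a measurable, translation invariant function $\lambda(x,\omega)\ge0$. We always assume:
\begin{itemize}
\item[($\lambda$1)] $\lambda(x,\omega)\lambda(x',\omega+x)=\lambda(x',\omega)\lambda(x,\omega+x')$;
\item[($\lambda$2)] $\lambda(x,\omega)$ depends on $\omega$ only through the points located within distance $1$ of $x$;
\item[($\lambda$3)] $\lambda\le\kappa$.
\end{itemize}
The choice of the range $1$ fixes the unit of length. For $\omega=x_1+\dots+x_k$ set
\[
u(\omega\mid\zeta)=\prod_{i=1}^k\lambda(x_i,\zeta+x_1+\dots+x_{i-1}),\qquad u(\omega)=u(\omega\mid\emptyset).
\]
By ($\lambda$1) the order of the points is irrelevant. A law $P$ is \emph{Gibbs} for $\lambda$ if, for each bounded $\Lambda$, the conditional law of $\Psi_\Lambda$ given $\Psi_{\Lambda^c}=\zeta$ has $\pi_\Lambda$-density $u(\cdot\mid\zeta)/Z_\Lambda(\zeta)$. The normalizing constant satisfies
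\begin{equation}\label{eq:Z}
e^{-|\Lambda|}\le Z_\Lambda(\zeta)\le e^{(\kappa-1)|\Lambda|}.
\end{equation}
We write $Z_\Lambda=Z_\Lambda(\emptyset)$, and $G_\Lambda$ for the law with density $u/Z_\Lambda$. By the Georgii--Nguyen--Zessin formula, the $k$th factorial moment densities of $P$ and $G_\Lambda$ are at most $\kappa^k$. In particular
\begin{equation}\label{eq:tail}
P(|\Psi_\Lambda|\ge k)\le(\kappa|\Lambda|)^k/k!.
\end{equation}

\subsection{Space of marks and smoothness classes}

Fix finitely many smooth embeddings of $[0,1]^p$ into $M$, called \emph{charts}, whose images cover $M$ and have disjoint interiors, and in which $\nu$ has constant density. To obtain them, take a smooth triangulation and cut each simplex according to its largest barycentric coordinate $t_j$. The ratios $t_i/t_j$ identify each piece with $[0,1]^p$, and the Knothe--Rosenblatt map makes the density constant. For each site $z$, the set $(z+[0,1)^d)\times M$ is thus a union of finitely many copies of $[0,1]^D$, up to null sets.

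Let $s_0=\lceil s\rceil-1$. The norm $\|F\|_s$ is the maximum of the supremum norms of the partial derivatives of $F$ of order at most $s_0$ and of the $(s-s_0)$-H\"older constants of those of order $s_0$. On $(\R^d\times M)^k$ we take the maximum over all products of charts. Put $\lambda_k(x_1,\dots,x_k)=\lambda(x_1,x_2+\dots+x_k)$. For $B\ge1$ consider the conditions
\[
\text{(S)}\quad\|\log\lambda_k\|_s\le B^k\ \text{ for all }k\ge1,\qquad\qquad
\text{(H)}\quad\|\lambda_k\|_s\le B^k\ \text{ for all }k\ge1.
\]
The class $\cS=\cS(s,B,\kappa)$ consists of all stationary Gibbs laws whose conditional intensity satisfies ($\lambda$1)--($\lambda$3) and (S). The class $\cH=\cH(s,B,\kappa)$ is defined in the same way with (H).

\begin{ex}
The choice $\lambda((y,\xi),\omega)=\rho f(\xi)$ gives the Poisson MPP of \cite{AS17}, for which $\e(P)=\rho\e_f+\rho-1-\rho\log\rho$.
\end{ex}

\begin{ex}
Fibres that tend to align can be modelled by $\lambda(x,\omega)=\rho\exp\{-\sum_{x'\in\omega}\phi(x,x')\}$, with $M$ a projective space and $\phi\ge0$ symmetric, translation invariant and of range $1$. For every $\rho$, condition (S) holds with some $B$ if $\|\phi\|_s<\infty$. Condition (H) only needs $\|e^{-\phi}\|_s<\infty$, so overlaps may be forbidden. Similar terms involving more than two fibres may be added.
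\end{ex}

\subsection{Sample entropy and specific entropy}

Suppose for a moment that $\kappa\le3^{-d}$. By \eqref{eq:Z} a cube is empty with conditional probability at least $e^{-\kappa}$. The contents of the cubes therefore form a Markov field whose Dobrushin coefficients have row and column sums at most $(3^d-1)\kappa<1$. We use three consequences, see \cite[Theorems 8.7 and 8.20, Proposition 8.34]{Geo11}.
\begin{itemize}
\item[(D1)] There is exactly one Gibbs law $P$, which is therefore stationary.
\item[(D2)] For $\Lambda=[-L,2L)^d$, the restrictions of $P$ and $G_\Lambda$ to $W$ are within $Cne^{-cL}$ in total variation.
\item[(D3)] $\Var F\le C\sum_z\osc_z(F)^2$ for bounded local $F$, where $\osc_z$ is the oscillation under changes in the cube $z$.
\end{itemize}
For general $\kappa$, let $\pr(\beta)=\lim n^{-1}\log\int u^\beta d\pi_W$ be the pressure at inverse temperature $\beta>0$. The following condition will be used only to pass from $\e_W$ to $\e(P)$.
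\begin{itemize}
\item[(P)] $\pr(1+t)=\pr(1)+e_0t+O(|t|^{1+\alpha})$ as $t\to0$, for some $e_0\in\R$ and $\alpha>0$.
\end{itemize}
Finite specific heat corresponds to $\alpha=1$. Since $\pr$ is convex, $\lambda^\beta$ satisfies (P) for almost every $\beta>0$, whatever $\lambda$ is.

\begin{lemma}\label{lem:basic}
Let $P$ be a stationary Gibbs law for $\lambda$.
\begin{enumerate}
\item[(i)] $|n\e_W+\log(u(\Psi_W)/Z_W)|\le CL^{d-1}$ almost surely. If $X\ge0$ and $\int X\,dG_W\le1$, then $\Exp\log^+X(\Psi_W)\le CL^{d-1}$.
\item[(ii)] The limits $\pr(\beta)$ and $\e(P)$ exist, and $|\Exp[\e_W]-\e(P)|\le C/L$.
\item[(iii)] If $\kappa\le3^{-d}$ or (P) holds, then $\Exp|\e_W-\e(P)|\le Cn^{-c}$. In the second case $c$ and $C$ also depend on the constants in (P).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\Lambda$ be a finite union of cubes and $\partial\Lambda$ the layer of cubes around it. Given the configuration $\zeta$ outside $\Lambda\cup\partial\Lambda$, the density of $\Psi_\Lambda$ is proportional to $u(\omega)Z_{\partial\Lambda}(\omega+\zeta)$. By \eqref{eq:Z},
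\begin{equation}\label{eq:bdry}
e^{-\kappa|\partial\Lambda|}G_\Lambda\le P_\Lambda\le e^{\kappa|\partial\Lambda|}G_\Lambda .
\end{equation}
Both claims follow, the second because $\Exp\log^+X\le\log(1+\Exp X)$.

(ii) By \eqref{eq:Z}, removing a cube from $\Lambda$ changes $\log Z_\Lambda$ by at most $C$. Split $[0,jL)^d$ into $j^d$ translates of $W$ and remove their boundary layers. This gives $|\log Z_{[0,jL)^d}-j^d\log Z_W|\le Cj^dL^{d-1}$. Comparing two side lengths with their product, we get $\log Z_W=n\pr(1)+O(L^{d-1})$. The same holds for $u^\beta$, locally uniformly in $\beta$.

Next write $u(\Psi_W)=\prod_zw_z$, where $w_z$ is the weight of $\Psi_z$ given the earlier cubes of $W$. It depends on the set $\Lambda$ formed by $z$ and its earlier neighbours in $W$. By \eqref{eq:bdry} the density of $P_\Lambda$ is at most $C^{1+|\omega|}w_z$, and $w_z\le C^{|\omega|}$. Hence $\Exp\log^2w_z\le C$. All $w_z$ away from the boundary have the same law, and (ii) follows.

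(iii) Let $\kappa\le3^{-d}$ and truncate each $\log w_z$ at $\pm n^{1/4}$. This changes the sum by $O(n^{3/4})$ in $L^1$, and the truncated sum has variance $O(n^{3/2})$ by (D3). Under (P), take $t=\pm L^{-1/(1+\alpha)}$. By \eqref{eq:bdry} and the proof of (ii),
\[
\Exp\exp\{t(\log u(\Psi_W)-ne_0)\}\le\exp(CL^{d-1}).
\]
Jensen's inequality gives $\Exp|\log u(\Psi_W)-ne_0|\le CnL^{-\alpha/(1+\alpha)}$. In both cases (i) and (ii) finish the proof.
\end{proof}

If two phases with different specific entropies coexist, their mixture is a stationary Gibbs law whose specific entropy cannot be learned from one realization. This is why $\e_W$ is our primary target.

\section{Minimax rates}\label{sec:main}

For a class $\mathcal P$ of laws let
\[
R_n(\mathcal P)=\inf_{\widehat\e}\sup_{P\in\mathcal P}\Exp|\widehat\e-\e_W|,
\]
where $\widehat\e$ ranges over measurable functions of $\Psi_W$. A \emph{compression estimator} is one of the form $-n^{-1}\log q(\Psi_W)$, with $q\ge0$ and $\int q\,d\pi_W\le1$. By Kraft's inequality this covers every uniquely decodable code for every countable partition of the configuration space: on a class $A$ with a code word of $\ell$ bits, take $q=2^{-\ell}/\pi_W(A)$. Let $R_n^{\rm c}(\mathcal P)$ be the infimum over compression estimators.

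\begin{thm}\label{thm:main}
Let $s>0$, $\kappa>0$ and $B\ge B_0(s,\kappa,d,M)$. As $n\to\infty$,
\begin{enumerate}
\item[(a)] $R_n(\cS)=\exp\{-(\sqrt8+o(1))\psi_n\}$;
\item[(b)] $R_n^{\rm c}(\cS)=\exp\{-(2+o(1))\psi_n\}$;
\item[(c)] $R_n(\cH)$ and $R_n^{\rm c}(\cH)$ are both $\exp\{-(\sqrt2+o(1))\psi_n\}$.
\end{enumerate}
The rate in (a) is attained by an estimator that does not depend on $s$, $B$ or $\kappa$.
\end{thm}

\begin{cor}\label{cor:main}
Replace the target $\e_W$ by $\e(P)$. The lower bounds in Theorem~\ref{thm:main} remain true for every $\kappa$, and the whole theorem remains true for $\kappa\le3^{-d}$. For arbitrary $\kappa$, the upper bounds hold at every law in the class that satisfies (P).
\end{cor}

The corollary follows from Lemma~\ref{lem:basic}(iii), since the laws used for the lower bounds will have $\lambda\le3^{-d}$.

\begin{rem}
The theorem determines the leading term of the logarithm of the risk. We make no claim about lower order terms or computational cost. Condition (H) allows hard cores at which $\lambda$ vanishes continuously, but not discontinuous ones.
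\end{rem}

The three constants come from the next lemma with $a=4,2,1$.

\begin{lemma}\label{lem:rate}
For fixed $a,C>0$,
\[
\sum_{k\ge1}\frac{C^k}{k!}\,n^{-as/(Dk)}=\exp\{-(\sqrt{2a}+o(1))\psi_n\}.
\]
A single term with $k\sim(2as\log n/(D\log\log n))^{1/2}$ is already of this size.
\end{lemma}

\begin{proof}
Put $N=\log n$. The terms with $k\le\sqrt N/\log N$ or $k\ge\sqrt N$ sum to at most $\exp(-c\sqrt N\log N)$. For each of the others, minus the logarithm of the term is $(\frac12+o(1))k\log N+asN/(Dk)$, uniformly in $k$. Minimize over $k$.
\end{proof}

\section{Entropy estimator}\label{sec:est}

\subsection{Definition of the estimator}

The estimator has one parameter, an integer $r\ge4$. Set
\[
\eta=\frac1r,\qquad K_*=\Big\lfloor\Big(\frac{r\log n}{\log\log n}\Big)^{1/2}\Big\rfloor,\qquad h_K=2n^{-(1-\eta)/(DK)}.
\]
In this section and the next, constants may depend on $r$. Note that $C^{K_*}=e^{o(\psi_n)}$.

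\medskip\noindent\emph{Rounding.}
Let $k_z$ and $K_z$ be the numbers of points of $\Psi_W$ in $Q(z,4r)$ and $Q(z,7r)$, replaced by $1$ if they are zero. Divide each copy of $[0,1]^D$ over the cube $z$ into equal cubic \emph{cells} of side $1/\lfloor n^{(1-\eta)/(Dk_z)}\rfloor$. The rounded configuration $\bar\Psi$ records the number of points in each cube of $W$ and in each cell. Label the points according to a fixed translation invariant ordering of the cells, breaking ties at random. Rescale each cell to $[0,1]^D$. Under $\pi$, given $\bar\Psi$, the rescaled positions of the labelled points are independent and uniform.

A site $z$ of $W$ is \emph{good} if $Q(z,7r)\subset W$ and $K_z\le K_*$, and \emph{bad} otherwise. The \emph{pattern} $\sigma_z$ of a good site consists of $K_z$, of the numbers $k_{z'}$ for $z'\in Q(z,2r)$, and of the cell counts in $Q(z,2r)$, all shifted by $-z$. Each of these $k_{z'}$ is at least the number of points in $Q(z,2r)$. Once $K_z$, the $k_{z'}$ and the cube counts are fixed, there are therefore at most $C^{K_*}n^{1-\eta}$ ways of choosing cells for these points. Hence
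\begin{equation}\label{eq:patterns}
\text{the number of possible patterns is at most }n^{1-\eta+o(1)}.
\end{equation}
Also, all cells in $Q(z,2r+1)$ have side at most $h_{K_z}$.

\medskip\noindent\emph{A code for the rounded configuration.}
A \emph{table} is a map $V$ from patterns to $n^{-1}\Z\cap[-n,n]$. Let $\bar q_V$ be the probability density with respect to $\pi_W$ proportional to
\[
\bar u_V=\exp\Big\{\sum_{z\text{ good}}V(\sigma_z)-\sum_{z\text{ bad}}r^{K_z}\Big\}.
\]
Let $\bar q$ be the average of $\bar q_V$ over all tables. It is a function of $\bar\Psi$.

\medskip\noindent\emph{Coincidence kernels.}
Let $k\le K\le K_*$ and $m=\lfloor n^{(1-\eta)/(2DK)}\rfloor$. In $L^2([0,1]^{Dk})$, let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $r$ in each variable on every cube of the grid of mesh $1/j$. Let $\varphi$ be the Taylor polynomial of degree $r$ of $x\log x$ at $1$. For a density $f$ put $f_0=\Pi_1f$ and
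\begin{multline}\label{eq:T}
T(f)=\int\Big[\varphi(f_0)+\varphi'(f_0)(f-f_0)+\tfrac12\varphi''(f_0)(\Pi_{m^2}f-f_0)^2\\
+\tfrac16\varphi'''(f_0)(\Pi_mf-f_0)^3\Big].
\end{multline}
Expand the integrand into monomials, which have degree at most $r$ in $f$, and write each projection as an integral operator. This gives a known kernel $H=H_{k,K}$ with
\[
T(f)=\int H(y_1,\dots,y_r)f(y_1)\cdots f(y_r)\,dy_1\cdots dy_r .
\]
Monomials of lower degree leave some of the variables unused. For $k=0$ put $H=0$.

\medskip\noindent\emph{The estimator.}
For a good site $z$, let $Y_z^+$ be the vector of rescaled positions of the points in the cubes $z'\le z$ of $Q(z,r)$. Define $Y_z^-$ likewise with $z'<z$. Divide the good sites into \emph{groups}: two sites are in the same group if they have the same pattern and are congruent modulo $(4r+2)\Z^d$. For a group $A$ with $|A|\ge r$, let $U_A^\pm$ be the average of $H(Y^\pm_{z_1},\dots,Y^\pm_{z_r})$ over all $r$-tuples of distinct sites of $A$. Here $K$ is the common value of $K_z$, and $k$ is the number of points in $Y_z^\pm$. For smaller groups put $U_A^\pm=0$. Define
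\begin{equation}\label{eq:est}
\widehat\e_r=-\frac1n\log\bar q(\bar\Psi)-\frac1n\sum_A|A|\,(U_A^+-U_A^-).
\end{equation}
Averaging over the random tie-breaking does not increase the risk.

\begin{thm}\label{thm:up}
If $r\ge r_0(s,B,D)$, then
\[
\sup_{P\in\cS}\Exp|\widehat\e_r-\e_W|\le\exp\{-(\sqrt{8(1-1/r)}-o(1))\psi_n\}.
\]
\end{thm}

\subsection{Proof of Theorem \ref{thm:up}}

Assume (S). M\"obius inversion gives $\log u(\omega)=\sum_{\emptyset\ne\zeta\subset\omega}\Phi(\zeta)$, where the symmetric function $\Phi$ is
\[
\Phi(x_1+\dots+x_k)=\sum_{I\subset\{2,\dots,k\}}(-1)^{k-1-|I|}\log\lambda\Big(x_1,\sum_{i\in I}x_i\Big).
\]
Its norm is at most $(2B)^k$, and it vanishes if two of the points are more than distance $1$ apart. Let $z$ be good. When the points of $Q(z,2r+1)$ move in their cells, any sum of distinct terms $\Phi$ involving only these points oscillates by at most
\[
\delta:=C^{K_*}h_{K_*}^{\min(s,1)}.
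\]
Both $-\log\delta^r$ and $\log K_*!$ are at least $c\sqrt r\,\psi_n$ for large $n$, with $c$ depending only on $s$ and $D$. Choose $r_0\ge\max(4,s,2B)$ with $c\sqrt{r_0}\ge4$.

Call a random quantity \emph{negligible} if its $L^1$ norm is $O(ne^{-3\psi_n})$ uniformly in $P$. The quantities $n^{1-c}$ and $nC^{K_*}\delta^r$ are negligible. By \eqref{eq:tail}, so is $\sum_{z\text{ bad}}C^{K_z}$.

By a \emph{system} we mean a subset of the labelled points, some frozen and the others free to move in their cells. The free points have joint density proportional to $u$, in rescaled coordinates. The first lemma takes the place of a mixing assumption.

\begin{lemma}\label{lem:screen}
Let $z$ be good, $0\le j\le r$, and $n$ large. In any system, deleting all points outside $Q(z,j+r)$ changes the marginal density of the free points in $Q(z,j)$ by a factor between $e^{-\delta^r}$ and $e^{\delta^r}$.
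\end{lemma}

\begin{proof}
Let shell $j$ be $Q(z,j)$, and let shell $i>j$ be $Q(z,i)\setminus Q(z,i-1)$. Write $y_i$ for the free points of shell $i$. A nonzero term $\Phi$ involves at most two consecutive shells. Let $E_i(y_i,y_{i+1})$ be the sum of the terms that lie in shells $i$ and $i+1$ and meet shell $i+1$. Then $\osc E_i\le\delta$ for $j\le i\le j+r$. Integrate from the outside inwards, starting with the constant $1$:
\[
F_i(y_i)=\int e^{E_i(y_i,y_{i+1})}F_{i+1}(y_{i+1})\,dy_{i+1}.
\]
After the deletion, the corresponding functions $F_i'$ obey the same recursion for $i<j+r$, and $F'_{j+r}=1$. Thus $\osc\log(F_{j+r}/F'_{j+r})\le\delta$.

By Birkhoff's theorem \cite{Bir57}, an integral operator with kernel $e^E$, $\osc E\le\delta$, contracts the distance $\osc\log(F/F')$ between positive functions by the factor $\tanh(\delta/2)\le\delta$. Hence $\osc\log(F_j/F_j')\le\delta^{r+1}\le\delta^r$. The ratio of the two marginal densities is proportional to $F_j/F_j'$, and both densities integrate to one.
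\end{proof}

Let $\bar u$ be the average of $u$ over the positions of the points in their cells. Then
\begin{equation}\label{eq:chain}
\log\frac{u(\Psi_W)}{Z_W}=\log\frac{\bar u(\bar\Psi)}{Z_W}+\sum_z\log g_z .
\end{equation}
Here $g_z$ is the density of the points of cube $z$, evaluated at their observed positions, in the system of all points of $W$ in which those in the cubes $z'<z$ are frozen. For all positions of the points in their cells, and for any subset $\zeta$ of the points outside the cube $z$,
\begin{equation}\label{eq:crude}
|\log u(\omega_z\mid\zeta)|\le K_zB^{K_z}\le r^{K_z}.
\end{equation}
Since $g_z$ is a mixture of densities proportional to $u(\cdot\mid\zeta)$, we have $|\log g_z|\le2r^{K_z}$. So the bad sites contribute a negligible amount to the sum in \eqref{eq:chain}.

\begin{lemma}\label{lem:coarse}
The difference $\log(\bar u/Z_W)-\log\bar q$ is negligible.
\end{lemma}

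\begin{proof}
Add the cubes in lexicographic order. Then $\log\bar u=\sum_zv_z$, where $e^{v_z}$ is the expectation of $u(\omega_z\mid\omega_{<z})$ when the points of $z$ are uniform in their cells and $\omega_{<z}$ follows the system of the earlier points, all free. The integrand is positive and involves only $Q(z,1)$. For good $z$, Lemma~\ref{lem:screen} with $j=1$ gives $|v_z-v(\sigma_z)|\le\delta^r$, where $v$ is computed in the truncated system and depends only on the pattern. By \eqref{eq:crude}, $|v_z|\le r^{K_z}$ for all $z$.

Let $V$ be $v-\delta^r$ rounded down to $n^{-1}\Z$. For large $n$ it defines a table, and $\bar u_V\le\bar u$ everywhere. Therefore $\int\bar u_V\,d\pi_W\le Z_W$, and
\[
\log\frac{\bar u}{Z_W\bar q}\le\log\#\{\text{tables}\}+2n\delta^r+1+2\sum_{z\text{ bad}}r^{K_z}.
\]
This is negligible by \eqref{eq:patterns}. For the opposite sign, apply Lemma~\ref{lem:basic}(i) to $X=Z_W\bar q/\bar u$, whose $G_W$-mean is one.
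\end{proof}

For a good site $z$ with pattern $\sigma$, consider the system of the points in $Q(z,2r)$, all free. Let $f_\sigma^\pm$ be the marginal density of $Y_z^\pm$ in this system. By translation invariance it depends only on $\sigma$ and $\lambda$.

\begin{lemma}\label{lem:local}
Let $z$ be good, $\sigma=\sigma_z$, $K=K_z$ and $f=f_\sigma^\pm$. Then
\begin{gather}
|\log g_z-\log f_\sigma^+(Y_z^+)+\log f_\sigma^-(Y_z^-)|\le2\delta^r,\label{eq:g}\\
|\log f|\le\delta,\qquad\|f-\Pi_1f\|_s\le C^Kh_K^s.\label{eq:f}
\end{gather}
\end{lemma}

\begin{proof}
Let $g$ be the density of the points of $z$ in the system on $Q(z,r)$ with the earlier cubes frozen. Lemma~\ref{lem:screen} with $j=0$ shows that $g_z/g$ lies between $e^{-\delta^r}$ and $e^{\delta^r}$. The ratio $f^+_\sigma/f^-_\sigma$ is a mixture of densities in systems on $Q(z,2r)$ with all earlier cubes frozen, the mixture being over the positions of the earlier points outside $Q(z,r)$. Each of these densities is within the same factor of $g$. This proves \eqref{eq:g}.

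In the system on $Q(z,2r)$ we have $\osc\log u\le\delta$, which gives $|\log f|\le\delta$. Subtract a constant so that $|\log u|\le1$. In chart coordinates, before rescaling, $\|\log u\|_s\le C^K$ on the product of the cells. The same bound then holds for $u$ and for its normalized partial average $f$. After rescaling, the derivatives of $f$ of order $s_0$ have H\"older constants at most $C^Kh_K^s$. So $f$ differs from its Taylor polynomial by at most $C^Kh_K^s$ in $\|\cdot\|_s$. Finally, $\Pi_1$ reproduces this polynomial and $\|\Pi_1F\|_s\le C^K\|F\|_\infty$, because its kernel is a product of at most $DK$ copies of a fixed polynomial kernel.
\end{proof}

\begin{lemma}\label{lem:kernel}
If a density $f$ on $[0,1]^{Dk}$, $k\le K$, satisfies \eqref{eq:f}, then
\begin{equation}\label{eq:bias}
\Big|T(f)-\int f\log f\Big|\le C^Kh_K^{4s}+C\delta^r.
\end{equation}
Moreover $\int H^2\le C^Kn^{1-\eta}$, and the integral of $|H|$ over any $r-1$ of its arguments is at most $C^K$.
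\end{lemma}

\begin{proof}
The kernel of $\Pi_j$ is bounded by $C^Kj^{Dk}$ and vanishes unless its two arguments lie in the same grid cube. Hence $\Pi_j$ has norm at most $C^K$ on $L^\infty$. By Taylor's formula, $F^\perp:=F-\Pi_jF$ satisfies $\|F^\perp\|_\infty\le C^Kj^{-s}\|F\|_s$. Also $\|FF'\|_s\le C^K\|F\|_s\|F'\|_s$.

Put $e=f-f_0$. Replacing $f\log f$ by $\varphi(f)$ costs $C\delta^r$. Replacing $\varphi(f_0+e)$ by its expansion to third order in $e$ costs $C^Kh_K^{4s}$. What remains differs from \eqref{eq:T} only in the quadratic and cubic terms. Let $w$ be $\varphi''(f_0)$ or $\varphi'''(f_0)$, so that $\|w\|_s\le C^K$. By orthogonality,
\begin{align*}
\int w\,(e^2-(\Pi_je)^2)&=2\int(we)^\perp e^\perp-\int w(e^\perp)^2,\\
\int w\,(e^3-(\Pi_je)^3)&=3\int(we^2)^\perp e^\perp-3\int we(e^\perp)^2+\int w(e^\perp)^3.
\end{align*}
The first line, with $j=m^2$, is bounded by $C^K\|e\|_s^2m^{-4s}$. The second, with $j=m$, is bounded by $C^K\|e\|_s^3m^{-2s}$. Since $m^{-2}\le2h_K$, both are at most $C^Kh_K^{4s}$.

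Apart from factors $f_0$, a monomial in \eqref{eq:T} contains at most one factor $f$, or at most two factors $\Pi_{m^2}f$, or at most three factors $\Pi_mf$. With at most one such factor its kernel is bounded by $C^K$. With $l\ge2$ factors $\Pi_jf$, the kernel is bounded by $C^Kj^{Dk(l-1)}$ and vanishes unless the corresponding $l$ arguments share a grid cube. In all cases $j^{Dk(l-1)}\le m^{2Dk}\le n^{1-\eta}$. The bounds on $H$ follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
By Lemma~\ref{lem:basic}(i), \eqref{eq:chain}, Lemma~\ref{lem:coarse} and \eqref{eq:g}, it remains to bound
\[
\Xi=\sum_A\Big(|A|U_A^\pm-\sum_{z\in A}\log f^\pm_{\sigma_z}(Y_z^\pm)\Big)
\]
for a fixed sign, the sum being over the groups in one residue class modulo $(4r+2)\Z^d$. Groups with fewer than $r$ sites contribute a negligible amount by \eqref{eq:patterns} and \eqref{eq:f}, so we omit them.

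Consider the boxes $Q(z,2r)\subset W$ with $z$ in this class. They are separated by a layer of cubes. Let $\mathcal G$ be generated by $\bar\Psi$ and by the configuration outside these boxes. By the Gibbs property, the contents of the boxes are independent given $\mathcal G$, and each follows the system with the surrounding layer frozen. Apply Lemma~\ref{lem:screen} with $j=r$. For good $z$, the conditional density of $Y_z^\pm$ is within a factor $e^{\pm\delta^r}$ of $f_{\sigma_z}^\pm$. Since $\int|H|\le C^K$, Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:condmean}
|\Exp[\Xi\mid\mathcal G]|\le\sum_{z\text{ good}}C^{K_z}\big(h_{K_z}^{4s}+\delta^r\big).
\end{equation}

For the conditional variance, consider two terms of the average $U_A^\pm$. If they have no site in common, they are independent. If they have exactly one, their covariance is at most $C^K$ by the last bound in Lemma~\ref{lem:kernel}; this happens for a fraction $O(|A|^{-1})$ of the pairs. For the remaining fraction $O(|A|^{-2})$, the covariance is at most $C\int H^2\le C^Kn^{1-\eta}$. Different groups are independent and $|\log f_\sigma^\pm|\le1$. By \eqref{eq:patterns},
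\[
\Var(\Xi\mid\mathcal G)\le C^{K_*}\sum_A\big(|A|+n^{1-\eta}\big)\le n^{2-2\eta+o(1)}.
\]
Thus $\Xi-\Exp[\Xi\mid\mathcal G]$ is negligible. Take expectations in \eqref{eq:condmean}, and use \eqref{eq:tail} and Lemma~\ref{lem:rate} with $a=4(1-\eta)$.
\end{proof}

To obtain a single estimator, enumerate the triples $(s,B,\kappa)$ with rational entries. By a diagonal argument, if $r=r(n)\to\infty$ slowly enough, then $\widehat\e_{r(n)}$ has risk at most $\exp\{-(\sqrt8-o(1))\psi_n\}$ for each triple. Any other class is contained in classes with rational parameters and smoothness arbitrarily close to $s$. This proves the upper bound in Theorem~\ref{thm:main}(a) and the last sentence of that theorem.

\section{Compression estimators}\label{sec:code}

The upper bounds in Theorem~\ref{thm:main}(b) and (c) follow from the next result, since $r$ is arbitrary.

\begin{thm}\label{thm:code}
For $r\ge r_0$ there are compression estimators whose risk is at most
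\[
\exp\{-(\sqrt{2a(1-1/r)}-o(1))\psi_n\},
\]
with $a=2$ on $\cS$ and with $a=1$ on $\cH$.
\end{thm}

For any probability density $q$, Lemma~\ref{lem:basic}(i) shows that $\log^+(qZ_W/u)$ is negligible. So we only need to bound $\Exp\log^+(u/(Z_Wq))$.

\subsection{Proof for the class $\cS$}

For each pattern $\sigma$, fix a finite $n^{-1}$-net, in the supremum norm, of the polynomials in $Y^+$ that have degree at most $r$ in each variable and values in $[1/2,2]$. It can be chosen with at most $\exp(C^{K_*}\log n)$ elements. A choice of one polynomial for each pattern defines conditional densities $\tilde g_z$: at a good site normalize the polynomial in the variables of the cube $z$, and at a bad site put $\tilde g_z=1$. Let $q$ be $\bar q$ times the average of $\prod_z\tilde g_z$ over all choices and over the tie-breaking. This is a probability density. By \eqref{eq:patterns}, the logarithm of the number of choices is negligible.

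Choose the polynomials nearest to $\Pi_1f_\sigma^+$. By Lemma~\ref{lem:local}, at each good site
\[
|g_z/\tilde g_z-1|\le t_z:=C^{K_z}h_{K_z}^s+C\delta^r+C/n
\]
for all positions in the cells. Hence $\int g_z^2/\tilde g_z\le1+t_z^2$, where the integral is over the points of $z$. The numbers $t_z$ depend only on $\bar\Psi$. Successive conditioning shows that
\[
X=\prod_{z\text{ good}}e^{-t_z^2}g_z/\tilde g_z
\]
has $G_W$-mean at most one, so $\log^+X$ is negligible by Lemma~\ref{lem:basic}(i). Now use \eqref{eq:chain}, Lemma~\ref{lem:coarse}, and Jensen's inequality for the tie-breaking. Up to negligible terms, $\Exp\log^+(u/(Z_Wq))$ is at most $\Exp\sum_{z\text{ good}}t_z^2$. Lemma~\ref{lem:rate} with $a=2(1-\eta)$ concludes the proof. \qed

\subsection{Proof for the class $\cH$}

Colour the sites by their residues modulo $2\Z^d$, and order the $2^d$ colours. The \emph{parents} of a site of $W$ are its neighbours in $W$ of smaller colour. Adding the cubes colour by colour gives $u=\prod_zw_z$, where now $w_z$ is the weight of $\omega_z$ given the configuration in its parents. Put $\kappa_1=\max(\kappa,1)$. In this subsection $K_z$ is the number of points in $Q(z,1)\cap W$.

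As a function of $K$ labelled points, $w_z$ has norm $\|w_z\|_s\le C^K$. Indeed, its factors are bounded by $\kappa_1$, and each term of a derivative or H\"older difference affects at most $\lceil s\rceil$ of them. For $K\le K_*$, approximate $w_z$ by Taylor polynomials on a grid of mesh $1/\lfloor n^{(1-\eta)/(DK)}\rfloor$, with coefficients rounded to $n^{-s}\Z$. Add the error bound $C^Kh_K^s$ and truncate to $[0,\kappa_1^{|\omega_z|}]$. For $K>K_*$, or if $\omega_z=\emptyset$, use $\kappa_1^{|\omega_z|}$ instead. One approximation serves for all sites of a colour.

We obtain a list of $\exp(n^{1-\eta+o(1)})$ families $(w_z^+)$, not depending on $\lambda$. For each $\lambda$ satisfying (H), one of them obeys
\[
w_z\le w_z^+\le\min\big(w_z+\varepsilon_{K_z},\,\kappa_1^{|\omega_z|}\big).
\]
Here $\varepsilon_0=0$, $\varepsilon_K=C^Kh_K^s$ for $1\le K\le K_*$, and $\varepsilon_K=\kappa_1^K$ for $K>K_*$. Let $Z^+=\int\prod_zw_z^+\,d\pi_W$, and let $q$ be the average of the densities $\prod_zw_z^+/Z^+$ over the list. For the family just chosen,
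\begin{equation}\label{eq:regret}
\log\frac{u}{Z_Wq}\le n^{1-\eta+o(1)}+\log\frac{Z^+}{Z_W}.
\end{equation}

To bound $Z^+$, expand
\[
\prod_zw_z^+=\sum_A\ \prod_{z\in A}(w_z^+-w_z)\prod_{z\notin A}w_z .
\]
For each set of sites $A$, choose a maximal subset $A'$ with mutual distances at least $3$. Let $\Delta$ be the smallest set that contains $A$ and the parents of all its elements. Let $\Delta'=W\cap\bigcup_{z\in A'}Q(z,2^d+3)$. A chain of parents has length less than $2^d$, so $\Delta'$ contains $\Delta$ and its neighbours in $W$. If $z\notin\Delta$, every neighbour of $z$ in $\Delta$ is a parent of $z$. Therefore, by ($\lambda$1)--($\lambda$3),
\[
\prod_{z\notin\Delta}w_z=u(\omega_{W\setminus\Delta}\mid\omega_\Delta)\le u(\omega_{W\setminus\Delta'})\,\kappa_1^{|\omega_{\Delta'\setminus\Delta}|}.
\]
The term of the expansion indexed by $A$ is thus at most
\[
u(\omega_{W\setminus\Delta'})\,\kappa_1^{|\omega_{\Delta'}|}\prod_{z\in A'}\varepsilon_{K_z}.
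\]
The boxes $Q(z,1)$, $z\in A'$, are disjoint. Moreover $|\Delta'|\le C|A'|$ and $Z_{W\setminus\Delta'}\le e^{|\Delta'|}Z_W$. So this term integrates to at most $Z_W(C\varepsilon)^{|A'|}$, where $\varepsilon=\sum_KC^K\varepsilon_K/K!$. Each $A'$ arises from at most $2^{5^d|A'|}$ sets $A$. Hence $Z^+/Z_W\le(1+C\varepsilon)^n$. Insert this in \eqref{eq:regret} and apply Lemma~\ref{lem:rate} with $a=1-\eta$. The terms with $K>K_*$ are negligible by the choice of $r_0$. \qed

\section{Lower bounds}\label{sec:low}

One construction gives all three lower bounds. It hides a rapidly oscillating interaction in isolated groups of $k+1$ points.

\subsection{Construction}

Fix $0<\eta<1/d$, no longer tied to $r$. According to the part of Theorem~\ref{thm:main} to be proved, set
\[
\text{(a) }\gamma=2+\eta,\ a=2\gamma;\qquad\text{(b) }\gamma=1+\eta,\ a=2\gamma;\qquad\text{(c) }\gamma=1+\eta,\ a=\gamma.
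\]
Choose $k$ as in Lemma~\ref{lem:rate}, and put
\[
m=\lceil(kn^{\gamma/k})^{1/D}\rceil,\qquad\tau=m^{-s},\qquad J=\binom{m^D}{k}\ge\Big(\frac{m^D}k\Big)^k\ge n^\gamma.
\]
We take $n$ so large that $\tau\le1/2$. Using one chart, let $U=[\frac1{40},\frac1{20}]^d\times[\frac13,\frac23]^p\subset\R^d\times M$. Divide $U$ into $m^D$ equal boxes. On each of them place a rescaled copy of a fixed smooth function with values in $[0,1]$, compactly supported in the interior and equal to $1$ on a smaller box.

A \emph{cluster} $c$ in $\omega$ consists of a point $(y_0,\xi_0)$, its \emph{anchor}, and an unordered set of $k$ other points $(y_i,\xi_i)$. A \emph{label} $S$ is one of the $J$ sets of $k$ boxes. If the points $(y_i-y_0,\xi_i)$ occupy the boxes of $S$, one each, let $b_S(c)$ be the product of the $k$ bump functions at these points. Otherwise let $b_S(c)=0$.

Fix smooth functions $\chi,\chi_1,\chi_2\colon\R^d\to[0,1]$ as follows. The function $\chi$ equals $1$ for $|y|\le1/4$ and $0$ for $|y|\ge1/2$. The function $\chi_1$ equals $1$ on $[\frac1{40},\frac1{20}]^d$. The function $\chi_2$ equals $1$ on the support of $\chi_1$ and is supported in $(0,\frac1{16})^d$. Put
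\[
\chi_j(c)=\prod_{i=1}^k\chi_j(y_i-y_0),\qquad I(c,\omega)=\prod_{(y,\xi)\in\omega\setminus c}(1-\chi(y-y_0)).
\]
Let $\theta\in[\frac12,\frac32]^J$, and let $\rho>0$ be a small constant. In cases (a) and (b) define
\[
u_\theta(\omega)=\rho^{|\omega|}\prod_c\Big(1+\tau I(c,\omega)\sum_S(\theta_S-1)b_S(c)\Big),
\]
and $\lambda_\theta(x,\omega)=u_\theta(\omega+x)/u_\theta(\omega)$. In case (c) define
\[
u_\theta(\omega)=\rho^{|\omega|}\prod_c\Big[\Big(1-\chi_2(c)+\tau\sum_S\theta_Sb_S(c)\Big)\prod_{(y,\xi)\in\omega\setminus c}\big(1-\chi_1(c)\chi(y-y_0)\big)\Big],
\]
and let $\lambda_\theta(x,\omega)$ be $\rho$ times the product of those factors of $u_\theta(\omega+x)$ that involve $x$.

Call $c$ \emph{active} if $I(c,\omega)>0$ and $b_S(c)>0$ for some $S=S(c)$. No point outside an active cluster is within $1/4$ of its anchor. Two active clusters with a common point therefore have the same points. They also have the same anchor, which is the point with the smallest first coordinate. So distinct active clusters are disjoint, and their anchors are more than $1/4$ apart. Write $u_1$ for the weight with $\theta\equiv1$. In all cases
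\begin{equation}\label{eq:prod}
u_\theta(\omega)=u_1(\omega)\prod_{c\text{ active}}\big(1+t_c(\theta_{S(c)}-1)\big),
\end{equation}
where $t_c=\tau I(c,\omega)b_{S(c)}(c)$ in (a) and (b), and $t_c=1$ in (c).

\begin{lemma}\label{lem:member}
There are $\rho$ and $B_0$, depending only on $s,\kappa,d,M$, such that every $\lambda_\theta$ satisfies ($\lambda$1), ($\lambda$2) and $\lambda_\theta\le\min(\kappa,3^{-d})$. With $B=B_0$, it satisfies (S) in cases (a) and (b), and (H) in case (c).
\end{lemma}

\begin{proof}
Condition ($\lambda$1) is immediate. A factor depends only on points within $1/2$ of its anchor, which gives ($\lambda$2). In (c) all factors lie in $[0,1]$, so $\lambda_\theta\le\rho$. In (a) and (b), adding a point affects a bounded number of active clusters, and all factors lie in $[\frac12,\frac32]$. So $\lambda_\theta\le C\rho$, and we choose $\rho$ accordingly.

The $b_S$ have disjoint supports. Hence the derivatives of order $l\le\lceil s\rceil$ of $\tau\sum\theta_Sb_S$ and $\tau\sum(\theta_S-1)b_S$ are bounded by $Cm^{l-s}$, and their norms $\|\cdot\|_s$ are at most $Ck$. As a function of $K\le k$ points, $\lambda_\theta=\rho$. Let $K>k$. There are at most $K2^K$ clusters. In (a) and (b), $\log\lambda_\theta$ is a sum of at most $C^K$ terms of norm at most $C^K$. In (c), $\lambda_\theta/\rho$ is a product of at most $C^K$ factors, each with values in $[0,1]$ and norm at most $C^K$. At most $\lceil s\rceil$ factors are differentiated or differenced at a time, so the product also has norm at most $C^K$.
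\end{proof}

By (D1), $\lambda_\theta$ has a unique Gibbs law $P_\theta$, and it belongs to the required class. Let $\Lambda=[-L,2L)^d$. By (D2), replacing $P_\theta$ by $G_{\theta,\Lambda}$ as the law of the data changes probabilities of events in $W$ by $o(1)$, uniformly in $\theta$. We keep the target $\e_W$ defined by $P_\theta$.

For a probability measure $\mu$ on $[\frac12,\frac32]$ with mean one, consider the joint law
\[
\mathbf P_\mu(d\theta,d\omega)\ \propto\ u_\theta(\omega)\,\mu^{\otimes J}(d\theta)\,\pi_\Lambda(d\omega).
\]
Given $\theta$, the configuration $\omega$ has law $G_{\theta,\Lambda}$. The law of $\theta$ is $\mu^{\otimes J}$ weighted by $Z_{\theta,\Lambda}$, so by \eqref{eq:Z} it is at most $e^{Cn}\mu^{\otimes J}$. This weighting removes the partition function from the likelihood. Put
\[
F_\mu(t)=\int(1+t(\vartheta-1))\log(1+t(\vartheta-1))\,\mu(d\vartheta).
\]

\begin{lemma}\label{lem:target}
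With $\mathbf P_\mu$-probability tending to one,
\begin{equation}\label{eq:target}
-n\e_W=\log\frac{u_1(\omega_W)}{Z_{1,W}}+\sum_cF_\mu(t_c)+O(n^{1-\eta/3}),
\end{equation}
where the sum is over the active clusters of $\omega$ with anchor in $W$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be $W$ or $\Lambda$. The factorial moment densities of $G_{\theta,\Gamma}$ are at most one, active clusters are disjoint, and the product of the volumes of the boxes in a label is at most $m^{-Dk}\le1/J$. Hence, for each $S$ and $l\ge1$,
\begin{equation}\label{eq:coll}
\int\#\{l\text{-tuples of distinct active clusters with label }S\}\,dG_{\theta,\Gamma}\le(3^dn/J)^l.
\end{equation}
Let $\rep(\omega)$ be the number of active clusters that share their label with another one. Its mean is at most $Cn^2/J\le Cn^{1-\eta}$. So the event $\{\rep\le n^{1-\eta/2}\}$ has $G_{\theta,\Gamma}$-probability $1-o(1)$, uniformly in $\theta$. Since $\mu$ has mean one, \eqref{eq:prod} gives
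\begin{equation}\label{eq:mix}
2^{-\rep}u_1\le\int u_\theta\,d\mu^{\otimes J}\le2^{\rep}u_1.
\end{equation}
Integrating over that event, we obtain
\begin{equation}\label{eq:meanZ}
\Big|\log\int Z_{\theta,\Gamma}\,d\mu^{\otimes J}-\log Z_{1,\Gamma}\Big|\le n^{1-\eta/2}+1.
\end{equation}

By \eqref{eq:prod} and \eqref{eq:coll} with $l=1$, we have $|\partial\log Z_{\theta,W}/\partial\theta_S|\le Cn/J$. The bounded differences inequality \cite{McD89} shows that under $\mu^{\otimes J}$ the variable $\log Z_{\theta,W}$ is sub-Gaussian, with variance parameter $Cn^2/J\le Cn^{1-\eta}$. Its mean is therefore within $Cn^{1-\eta}$ of $\log\int Z_{\theta,W}\,d\mu^{\otimes J}$. A deviation of $n^{1-\eta/3}$ from the mean has probability at most $2\exp(-cn^{1+\eta/3})$, which still tends to zero after multiplication by $e^{Cn}$. Thus $\log Z_{\theta,W}=\log Z_{1,W}+O(n^{1-\eta/3})$ with $\mathbf P_\mu$-probability tending to one.

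Given $\omega$, the $\theta_S$ are independent. If exactly one active cluster $c$ has label $S$, then $\theta_S$ has conditional law $(1+t_c(\vartheta-1))\mu(d\vartheta)$. So $\log(1+t_c(\theta_S-1))$ has conditional mean $F_\mu(t_c)$. There are $O(n)$ such terms, and they are bounded and conditionally independent, so their sum fluctuates by $O(\sqrt n)$. Clusters with repeated labels contribute $O(\rep(\omega))$. Passing from $\omega$ to $\omega_W$ affects only the $O(L^{d-1})$ active clusters with anchor within distance $1$ of the boundary of $W$. Now \eqref{eq:target} follows from \eqref{eq:prod} and \eqref{eq:bdry}.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{thm:main}}

In cases (a) and (b), let $\mu_0$ be the point mass at $1$ and let $\mu_1$ be uniform on $\{\frac12,\frac32\}$. Then $F_{\mu_0}=0$ and $F_{\mu_1}(t)\ge t^2/8$. Put $\ell=1$.

In case (c), fix an integer $\ell>1/\eta$. Choose a function $g$ on $[\frac12,\frac32]$ with $|g|\le1$, orthogonal to the polynomials of degree at most $\ell$, and with $\int g(\vartheta)\vartheta\log\vartheta\,d\vartheta>0$. This is possible because $\vartheta\log\vartheta$ is not a polynomial. Let $\mu_0$ and $\mu_1$ have densities $1-g$ and $1+g$. Then $F_{\mu_1}(1)-F_{\mu_0}(1)$ is a positive constant. In all cases $\mu_0$ and $\mu_1$ have mean one and the same first $\ell$ moments.

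\medskip\noindent\emph{Separation of the targets.}
Place $\lfloor L/5\rfloor^d$ disjoint cubes of side $5$ in $W$. For one of them, consider the event that it contains exactly $k+1$ points, forming a cluster with anchor in the central unit cube and with $b_S=1$ for some $S$. Given $\theta$ and the configuration outside this cube, the event has probability at least
\[
c\rho^{k+1}J(cm^{-D})^k\ge(c'/k)^k
\]
in (a) and (b), and at least $\tau(c'/k)^k$ in (c). Such a cluster is active, with $t_c=\tau$ and $t_c=1$ respectively. The number of these clusters dominates a binomial variable with mean $n^{1-o(1)}$. So under either prior, with probability tending to one,
\begin{equation}\label{eq:gap}
\sum_c\big(F_{\mu_1}(t_c)-F_{\mu_0}(t_c)\big)\ge n\varepsilon_n .
\end{equation}
Here $\varepsilon_n=c\tau^2(c'/k)^k$ in (a) and (b), and $\varepsilon_n=c\tau(c'/k)^k$ in (c). By Lemma~\ref{lem:rate},
\[
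\varepsilon_n=\exp\{-(\sqrt{2a}+o(1))\psi_n\}.
\]
In particular, the error term in \eqref{eq:target} is $o(n\varepsilon_n)$.

\medskip\noindent\emph{Cases (a) and (c).}
Let $E$ be the event that no label is carried by more than $\ell$ active clusters. By \eqref{eq:coll}, its complement has probability at most $Cn^{\ell+1}/J^\ell$ for every $\theta$. This tends to zero because $\gamma\ell>\ell+1$. On $E$, the weight \eqref{eq:prod} has degree at most $\ell$ in each $\theta_S$, so $\int u_\theta\,d\mu_0^{\otimes J}=\int u_\theta\,d\mu_1^{\otimes J}$. The laws of $\omega$ under $\mathbf P_{\mu_0}$ and $\mathbf P_{\mu_1}$ therefore coincide conditionally on $E$, and their total variation distance tends to zero.

By \eqref{eq:target} and \eqref{eq:gap}, the targets under the two laws are within $o(\varepsilon_n)$ of two functions of $\omega$ that differ by at least $\varepsilon_n$. Under one of the two laws, any estimator thus has error at least $\varepsilon_n/3$ with probability at least $\frac12-o(1)$. By (D2) the same is true under some $P_\theta$. So the minimax risk is at least $\varepsilon_n/7$ for large $n$.

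\medskip\noindent\emph{Case (b).}
Let $q\ge0$ and $\int q\,d\pi_W\le1$. The law $G_{1,\Lambda}$ is Poisson, so its restriction to $W$ is $G_{1,W}$. By Markov's inequality, the event
\[
\log q(\omega_W)>\log\frac{u_1(\omega_W)}{Z_{1,W}}+n^{1-\eta/3}
\]
has $G_{1,\Lambda}$-probability at most $\exp(-n^{1-\eta/3})$. By \eqref{eq:mix} and \eqref{eq:meanZ}, on $\{\rep\le n^{1-\eta/2}\}$ the law of $\omega$ under $\mathbf P_{\mu_1}$ is at most $\exp(Cn^{1-\eta/2})G_{1,\Lambda}$. The event above therefore has $\mathbf P_{\mu_1}$-probability $o(1)$. Together with \eqref{eq:target} and \eqref{eq:gap}, this gives
\[
-n^{-1}\log q(\omega_W)-\e_W\ge\varepsilon_n/2
\]
with probability tending to one. By (D2), $R_n^{\rm c}(\cS)\ge\varepsilon_n/3$ for large $n$.

\medskip
As $\eta\downarrow0$, the constant $\sqrt{2a}$ tends to $\sqrt8$, $2$ and $\sqrt2$ in the three cases. Since $R_n\le R_n^{\rm c}$, the proof of Theorem~\ref{thm:main} is complete. \qed

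\end{document}
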